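\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LM}{\mathcal{L}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\Prob}{\mathcal{M}_1^+}
\newcommand{\BBB}{\mathbb{B}}
\newcommand{\RBB}{\mathbb{R}}
\newcommand{\EBB}{\mathbb{E}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Convergence Proof for Randomized Strategies\\ in the Adversarial Example Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a classifier against adversarial examples can be modeled as a zero-sum game in which both players randomize.
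Xie, Zhang, Liu, Bai and Qian showed that a hybrid flow, in which the classifier follows Wasserstein-Fisher-Rao dynamics and the attacker plays logit best responses, reaches an $\tilde{\OM}(1/T)$-approximate mixed Nash equilibrium by time $T$.
Their proof combines two imported lemmas on perturbed mirror descent with a long Lyapunov computation on spaces of measures.
We give a short, self-contained proof that differentiates one scalar function of time for each player.
The main step is to test the classifier's equation against the exponential of its negative future loss.
The argument applies to every weak solution and recovers the original bound with smaller constants.
\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a neural network, and adversarial training \citep{madry2018} defends against them by making the classifier play against an attacker.
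This game need not have a pure equilibrium \citep{pinot2020}, but it has a Mixed Nash Equilibrium (MNE) when both sides may randomize \citep{meunier2021}.

To compute one, \citet{xie2023} introduced Fully Randomized Adversarial Training (FRAT).
Its continuous-time model couples a Wasserstein-Fisher-Rao (WFR) flow for the classifier with a Logit Best Response (LBR) flow for the attacker.
Their main result, Theorem~2 of their paper, bounds the primal-dual gap of the time averages of this flow.
The proof has two halves.
The classifier's half is taken from Lemmas~8 and~9 of \citet{domingo2020}. There one smooths a comparison measure, transports it along the velocity field, differentiates its relative entropy with respect to the solution, and controls the errors in the dual bounded Lipschitz norm.
The attacker's half passes to logarithmic time, introduces a flow of averaged product measures, computes three Gateaux derivatives, and applies Gronwall's inequality.

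In this paper, we prove the theorem without these constructions. Our contributions are the following.
\begin{enumerate}
\item We bound the classifier's regret by inserting one explicit test function into the WFR equation. The non-constant part of the reaction term cancels, and the transport term is bounded by the Cauchy-Schwarz inequality. The proof uses no comparison measure, relative entropy, characteristic curve or metric on measures.
\item We observe that the attacker's half follows from the envelope argument of online learning and Jensen's inequality. The two halves give the bound of \citet{xie2023}, with the Lipschitz constant $G$ in place of $U+G$, where $U$ bounds the loss.
\end{enumerate}
We also include a short proof of the regularization error bound, so that the rate for the unregularized game is proved in full.
Theorems and lemmas are numbered as in \citet{xie2023}. Remarks~\ref{rem_beta} and~\ref{rem_radius} discuss two parameter ranges that need care in the original statements.

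\section{Related Works}

\paragraph{WFR flows in optimization and games.}
\citet{chizat2022} analyzed the WFR flow as a perturbation of mirror descent, and \citet{domingo2020} adapted his argument to zero-sum games with Lipschitz gradients.
These are the closest predecessors of Lemma~\ref{lem_primal}. The form of the bound and the idea of treating transport as a perturbation are theirs.
Pairing a forward equation with a function that solves a backward equation is also a standard device, familiar from the Feynman-Kac formula.
Our step is to solve the backward equation for the reaction term alone and use that solution for the full flow. We do not know of an earlier proof of the WFR regret bound along these lines.

\paragraph{Regret in continuous time.}
The remaining ingredients are known.
Without transport, the WFR flow is the exponential weights algorithm, and our computation reduces to its log-partition analysis \citep{sorin2009,ying2024}.
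Comparing with a small ball around the best action is the usual way to handle a continuum of actions; see, e.g., \citet{balandat2016}.
For the attacker, \citet{xie2023} follow \citet{perkins2014}.
We use instead the envelope argument of \citet[Theorem~4.1]{kwon2014}, a continuous-time relative of the be-the-leader lemma \citep{kalai2005}.
For the regularization error, we restrict an integral to near-maximizers, as \citet{meunier2021} and \citet{xie2023} do, and we use the shrinking trick of \citet{blum1999}.
All of these steps are proved below.

\section{Problem Setting and Flow}

\subsection{Problem Setting}
We work in the setting of \citet{xie2023}.
The data are $(\xB_i,y_i)_{i=1}^N$, the parameter space is $\Theta$, and the loss is $\ell(\theta,(\xB,y))$.
Let $\BBB_\varepsilon(\xB_i)\subset\RBB^{d_{\xB}}$ be the closed ball of allowed perturbations of $\xB_i$, and let $u_i$ be the uniform distribution on it.
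The classifier chooses a Borel probability measure $\mu\in\Prob(\Theta)$, and the attacker chooses $\nu=(\nu_1,\dots,\nu_N)\in\Sigma:=\prod_i\Prob(\BBB_\varepsilon(\xB_i))$. Put
\[
\LM(\mu,\nu):=\frac1N\sum_{i=1}^N\EBB_{\theta\sim\mu,\,\xB\sim\nu_i}[\ell(\theta,(\xB,y_i))],
\qquad
\HM(\nu):=\frac1N\sum_{i=1}^N\KL(\nu_i\|u_i).
\]

\paragraph{Entropy regularization.}
For $\beta>0$, the regularized payoff is $\LM_\beta(\mu,\nu):=\LM(\mu,\nu)-\beta\HM(\nu)$, and we set $\LM_0:=\LM$.
Write $\Phi_\beta(\mu):=\sup_{\nu\in\Sigma}\LM_\beta(\mu,\nu)$ and $h_{i,\mu}(\xB):=\EBB_{\theta\sim\mu}[\ell(\theta,(\xB,y_i))]$.
For a bounded loss and $\beta>0$, the Gibbs variational formula reads
\begin{equation}\label{eq_gibbs}
\Phi_\beta(\mu)=\frac\beta N\sum_{i=1}^N\log\int e^{h_{i,\mu}/\beta}\,du_i ,
\end{equation}
and the unique maximizer is given by $d\nu_i^\mu\propto e^{h_{i,\mu}/\beta}du_i$.
Indeed, $\LM_\beta(\mu,\nu)$ equals the right side of \eqref{eq_gibbs} minus $\frac\beta N\sum_i\KL(\nu_i\|\nu_i^\mu)$.

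\subsection{The Continuous-time Flow}
Fix $\alpha,\beta>0$, $\gamma\ge0$ and initial strategies $\mu^0,\nu^0$. We use the notation
\[
\bar\mu(t):=\frac1t\int_0^t\mu(s)\,ds,\quad
\bar\nu(t):=\frac1t\int_0^t\nu(s)\,ds,\quad
f_t(\theta):=\LM(\delta_\theta,\nu(t)),\quad
m(t):=\LM(\mu(t),\nu(t)).
\]
The attacker plays $\nu(t)=\nu^0$ for $t<1$, and the best response $\nu(t)=\nu^{\bar\mu(t)}$ for $t\ge1$.
Thus $\bar\nu$ is the solution of the LBR equation $\dot{\bar\nu}=(\nu-\bar\nu)/t$ with $\bar\nu(1)=\nu^0$.
The classifier follows the WFR equation
\[
\dot\mu(t)=\gamma\,\nabla\cdot\big(\mu(t)\nabla f_t\big)+\alpha\big(m(t)-f_t\big)\mu(t),\qquad \mu(0)=\mu^0 .
\]
As usual, this is meant in the weak sense: $\mu(t)$ is a weakly continuous curve of probability measures, and for $0\le a<b$ and $\varphi\in C^1([a,b]\times\Theta)$, the function $t\mapsto\int\varphi_t\,d\mu(t)$ is absolutely continuous on $[a,b]$, with
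\begin{equation}\label{eq_weak}
\frac{d}{dt}\int\varphi_t\,d\mu(t)
=\int\Big(\partial_t\varphi_t-\gamma\langle\nabla\varphi_t,\nabla f_t\rangle+\alpha\big(m(t)-f_t\big)\varphi_t\Big)\,d\mu(t)
\quad\text{for a.e.\ }t.
\end{equation}
The results below hold for any solution of this WFR-LBR flow.

\section{Analysis}
This section states the results and derives the main theorem from two lemmas. The remaining proofs are in Appendix~\ref{proofs}.
We use the assumptions of \citet{xie2023}, omitting their requirement that $\nu^0$ have positive densities.

\begin{assumption}\label{as_loss}
The loss is Borel measurable with values in $[0,U]$. As a function of $(\theta,\xB)$, it is $C^1$ and $G$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as_space}
$\Theta$ is a compact $d_\theta$-dimensional Riemannian manifold without boundary, and its balls satisfy
\begin{equation}\label{eq_volume}
\mathrm{Vol}(\BBB_r(\theta))\ge e^{-K}r^{d_\theta}\qquad\text{for all }\theta\in\Theta .
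\end{equation}
\end{assumption}

\begin{assumption}\label{as_init}
$\mu^0$ has a density of at least $e^{-K'}$ with respect to $\mathrm{Vol}$.
\end{assumption}

\citet{xie2023} do not specify a range of radii in \eqref{eq_volume}. We need it at only one radius, which we name in each statement.

The primal-dual gap of a pair of strategies is
\begin{equation}\label{eq_gap}
\GM_\beta(\tilde\mu,\tilde\nu)
:=\sup_{\nu}\LM_\beta(\tilde\mu,\nu)-\inf_{\mu}\LM_\beta(\mu,\tilde\nu)
=\Phi_\beta(\tilde\mu)+\beta\HM(\tilde\nu)-\min_{\theta\in\Theta}\LM(\delta_\theta,\tilde\nu),
\end{equation}
where the entropy term is absent if $\beta=0$. The gap vanishes exactly at the MNE of $\LM_\beta$.

\subsection{Regularization Error Analysis}
The first result compares the regularized and unregularized gaps.

\begin{theorem}\label{thm_reg}
Equip $\RBB^{d_{\xB}}$ with any norm, such as the $\ell_\infty$ norm. If Assumption~\ref{as_loss} holds and $0<\beta\le2\varepsilon G/d_{\xB}$, then
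\[
\GM_0(\tilde\mu,\tilde\nu)\le\GM_\beta(\tilde\mu,\tilde\nu)+\beta d_{\xB}\log\frac{2\varepsilon G}{\beta d_{\xB}}+\beta d_{\xB}.
\]
\end{theorem}

\begin{remark}\label{rem_beta}
The original range is $\beta\le\varepsilon/d_{\xB}$, which ours contains when $G\ge1/2$.
The range has to depend on $G$. For $\ell\equiv0$, $\tilde\nu_i=u_i$ and $\beta=\varepsilon/d_{\xB}$, the inequality reads $0\le\varepsilon\log(2eG)$, which fails for small $G$.
\end{remark}

\subsection{Convergence Analysis}
Following \citet{xie2023}, we split $\GM_\beta(\bar\mu(T),\bar\nu(T))=\RM_\mu(T)+\RM_\nu(T)$, where
\begin{align*}
\RM_\mu(T)&:=\frac1T\int_0^Tm(t)\,dt-\min_{\theta\in\Theta}\LM(\delta_\theta,\bar\nu(T)),\\
\RM_\nu(T)&:=\Phi_\beta(\bar\mu(T))+\beta\HM(\bar\nu(T))-\frac1T\int_0^Tm(t)\,dt .
\end{align*}
In particular, $\RM_\nu(1)=\Phi_\beta(\bar\mu(1))-\LM_\beta(\bar\mu(1),\nu^0)$ lies between $0$ and $U+\beta\HM(\nu^0)$.

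\begin{lemma}\label{lem_primal}
Let Assumptions~\ref{as_loss}--\ref{as_init} hold, with \eqref{eq_volume} at a radius $r>0$. For $T\ge1$,
\[
\RM_\mu(T)\le\frac{K+K'-d_\theta\log r}{\alpha T}+Gr+\frac\gamma2G^2T .
\]
\end{lemma}

The proof applies \eqref{eq_weak} to $\varphi_t=\exp(-\alpha\int_t^Tf_s\,ds)$. We may use the future losses here because the solution is fixed before the test function is chosen.

\begin{lemma}\label{lem_dual}
Under Assumption~\ref{as_loss}, $\RM_\nu(T)\le\RM_\nu(1)/T$ for $T\ge1$.
\end{lemma}

The reason is that the attacker always plays the best strategy in hindsight, so its best cumulative payoff in hindsight grows at the rate of its actual payoff.
The main theorem now follows.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_loss}--\ref{as_init} hold, with \eqref{eq_volume} at a radius $r>0$. For $T\ge1$,
\begin{equation}\label{eq_main}
\GM_\beta(\bar\mu(T),\bar\nu(T))\le\frac{K+K'-d_\theta\log r}{\alpha T}+Gr+\frac\gamma2G^2T+\frac{\RM_\nu(1)}T .
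\end{equation}
In particular, the radius $r=r_T:=d_\theta/(\alpha(U+G)T)$ gives the bound of \citet{xie2023}:
\begin{equation}\label{eq_original}
\begin{split}
\GM_\beta(\bar\mu(T),\bar\nu(T))\le{}&\frac{K+K'+d_\theta\big(1-\log d_\theta+\log(\alpha(U+G)T)\big)}{\alpha T}\\
&+\frac\gamma2(U+G)^2T+\frac{\RM_\nu(1)}T .
\end{split}
\end{equation}
The radius $r=d_\theta/(\alpha GT)$ gives \eqref{eq_original} with $G$ in place of $U+G$.
\end{theorem}

\begin{proof}
Adding the two lemmas gives \eqref{eq_main}. For either choice of radius, substitute it into $\log r$ and use $Gr\le d_\theta/(\alpha T)$.
\end{proof}

\begin{remark}\label{rem_radius}
If \eqref{eq_volume} is read as available at every radius, then \eqref{eq_original} is exactly the original theorem.
On a compact manifold, however, \eqref{eq_volume} can hold only for bounded radii, say $0<r\le r_0$. Then \eqref{eq_original} holds whenever $r_T\le r_0$, and \eqref{eq_main} with $r=\min\{r_0,r_T\}$ covers every $T\ge1$.
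No proof can give \eqref{eq_original} without some condition on $r_T$.
To see this, take the unit circle, $\ell\equiv0$, $U=G=1$, $\gamma=0$ and uniform initial strategies, with $K=0$, $r_0=2\pi$ and $K'=\log2\pi$.
The gap is zero, while the right side of \eqref{eq_original} is $\log(4\pi e\alpha T)/(\alpha T)$, which is negative for small $\alpha T$.
\end{remark}

Finally, fix $\alpha$, and suppose that $\HM(\nu^0)<\infty$ and that \eqref{eq_volume} holds for all small radii.
For a large horizon $T$, take $\gamma\le T^{-2}$ and $\beta\le T^{-1}$.
Theorems~\ref{thm_reg} and~\ref{thm_main} then give $\GM_0(\bar\mu(T),\bar\nu(T))=\OM(T^{-1}\log T)$, which is the $\tilde\OM(1/T)$ rate for the unregularized game.

\section{Conclusion}
The convergence theorem for the WFR-LBR flow follows from one test function for the classifier and one envelope identity for the attacker.
Since the proof never follows the trajectories of the velocity field, it needs neither a Lipschitz gradient nor uniqueness of solutions.
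Like the original theorem, it concerns the continuous-time flow and does not bound the discretization error of FRAT.

\appendix
\section{Deferred Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{thm_reg}}
\begin{proof}
Let $\xB_i^*$ maximize $h_i:=h_{i,\tilde\mu}$ on $\BBB_\varepsilon(\xB_i)$, and put $\lambda:=\beta d_{\xB}/(2\varepsilon G)\in(0,1]$.
By convexity, the set $(1-\lambda)\xB_i^*+\lambda\BBB_\varepsilon(\xB_i)$ lies in $\BBB_\varepsilon(\xB_i)$.
It has $u_i$-measure $\lambda^{d_{\xB}}$, and its points are within $2\varepsilon\lambda$ of $\xB_i^*$. Integrating over this set only,
\[
\beta\log\int e^{h_i/\beta}\,du_i\ge h_i(\xB_i^*)-2\varepsilon G\lambda+\beta d_{\xB}\log\lambda .
\]
Averaging over $i$ and using \eqref{eq_gibbs}, we get $\Phi_0(\tilde\mu)\le\Phi_\beta(\tilde\mu)+\beta d_{\xB}(1-\log\lambda)$.
Since $\LM_\beta(\mu,\tilde\nu)\le\LM(\mu,\tilde\nu)$ for every $\mu$, the claim follows from the definition of the gap.
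\end{proof}

\subsection{Proof of Lemma~\ref{lem_primal}}
\begin{proof}
For $0\le t\le T$, define
\[
F_t:=\int_t^Tf_s\,ds,\qquad \varphi_t:=e^{-\alpha F_t},\qquad Z(t):=\int\varphi_t\,d\mu(t).
\]
The strategy $\nu(t)$ is constant for $t<1$, and for $t\ge1$ its Gibbs densities are uniformly bounded and continuous in $t$.
By dominated convergence, $\varphi$ is therefore $C^1$ on $[0,1]\times\Theta$ and on $[1,T]\times\Theta$, and \eqref{eq_weak} applies on both pieces.
As $Z\ge e^{-\alpha UT}$, the function $\log Z$ is absolutely continuous on $[0,T]$.

We have $\partial_t\varphi_t=\alpha f_t\varphi_t$ and $\nabla\varphi_t=-\alpha\varphi_t\nabla F_t$, with $|\nabla f_t|\le G$ and $|\nabla F_t|\le G(T-t)$.
The two terms $\pm\alpha f_t\varphi_t$ in \eqref{eq_weak} cancel, so for a.e.\ $t$,
\[
Z'(t)=\alpha\int\big(m(t)+\gamma\langle\nabla F_t,\nabla f_t\rangle\big)\varphi_t\,d\mu(t)
\ge\alpha\big(m(t)-\gamma G^2(T-t)\big)Z(t).
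\]
Divide by $\alpha Z(t)$ and integrate. Since $Z(T)=1$,
\begin{equation}\label{eq_logZ}
\int_0^Tm(t)\,dt\le-\frac1\alpha\log Z(0)+\frac\gamma2G^2T^2 .
\end{equation}
The function $F_0(\theta)=T\LM(\delta_\theta,\bar\nu(T))$ is $GT$-Lipschitz. Restricting the integral to the ball of radius $r$ around a minimizer of $F_0$ gives
\[
Z(0)=\int e^{-\alpha F_0}\,d\mu^0\ge e^{-K-K'}r^{d_\theta}\,e^{-\alpha(\min F_0+GTr)} .
\]
Substituting this into \eqref{eq_logZ} and dividing by $T$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_dual}}
\begin{proof}
We may assume $\HM(\nu^0)<\infty$, since otherwise $\RM_\nu(1)=\infty$.
Let $\Psi(t):=t\,\Phi_\beta(\bar\mu(t))$.
By \eqref{eq_gibbs}, $\Psi$ is $C^1$ on $[1,\infty)$, because $\partial_th_{i,\bar\mu(t)}=(h_{i,\mu(t)}-h_{i,\bar\mu(t)})/t$ is bounded and continuous in $t$.
Fix $t>1$. For all $s\ge1$,
\[
\Psi(s)\ge s\,\LM_\beta(\bar\mu(s),\nu(t))=\int_0^s\LM_\beta(\mu(\tau),\nu(t))\,d\tau ,
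\]
with equality at $s=t$, since $\nu(t)$ is the best response to $\bar\mu(t)$.
The two sides thus have the same derivative at $s=t$, that is, $\Psi'(t)=m(t)-\beta\HM(\nu(t))$.
Also, $\Psi(1)=\RM_\nu(1)+\int_0^1\big(m(t)-\beta\HM(\nu(t))\big)dt$ by the definition of $\RM_\nu(1)$. Hence
\[
\Psi(T)=\RM_\nu(1)+\int_0^T\big(m(t)-\beta\HM(\nu(t))\big)\,dt
\le\RM_\nu(1)+\int_0^Tm(t)\,dt-\beta T\,\HM(\bar\nu(T)),
\]
where the last step is Jensen's inequality for $q\mapsto q\log q$, applied pointwise to the densities $d\nu_i(t)/du_i$.
Rearranging gives $T\RM_\nu(T)\le\RM_\nu(1)$.
\end{proof}

\end{document}
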